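# A Short Convergence Proof for Bayesian Active Learning by Soft MOCU

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step-look-ahead active learner queries the candidate whose label is expected to reduce its uncertainty the most. Zhao et al. (2021a) showed that, when the queries are guided by a smoothed mean objective cost of uncertainty (Soft MOCU), MOCU itself converges to zero almost surely. In this paper, we give a short elementary proof of their theorem under the same assumptions. We show that, at every posterior, the acquisition value of a candidate bounds the fourth power of the cost of uncertainty at that candidate. The expected acquisition values telescope, and the theorem follows. The proof needs no posterior consistency, martingale convergence or compactness. It also bounds the expected number of iterations in which MOCU exceeds a given tolerance.

## 1 INTRODUCTION

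When labels are expensive, active learning chooses which inputs to label on the basis of the labels already collected. In the Bayesian formulation, the learner keeps a posterior over the possible models and queries the candidate that maximizes an acquisition function. Such a rule looks only one label ahead, so its success in the long run requires proof.

Expected loss reduction (Roy and McCallum, 2001) scores a candidate by the expected decrease in classification error. This equals the expected decrease in the mean objective cost of uncertainty (MOCU) of Yoon et al. (2013). The score can vanish on the whole pool while the classifier is still suboptimal. Zhao et al. (2021a) therefore replaced a maximum in MOCU by the log-sum-exp function, obtaining *Soft MOCU*. Their main result, Theorem 1 of that paper, states that the resulting algorithm drives MOCU to zero almost surely.

There are two closely related approaches to results of this kind. The first applies posterior consistency to the candidates that are queried infinitely often. It is used for Soft MOCU (Zhao et al., 2021a), weighted MOCU (Zhao et al., 2021b) and strictly proper scoring rules (Tan et al., 2021, 2023). The second, developed for Gaussian process design by Bect et al. (2019), treats the residual uncertainty as a supermartingale and then examines the limiting posterior. Regret analysis for bandits proceeds differently. It bounds a power of the current regret by the expected increment of a bounded potential and sums over time (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019; Lattimore and György, 2021).

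In this paper, we prove the Soft MOCU theorem in this last style, and we borrow two further ideas. One is that the expected gains must vanish because the total uncertainty is bounded, which is the first step of Bect et al. (2019, Theorem 3.12). The other is the identity relating the posterior variance of a label probability to the effect of one more label at the same input. It appears in the proof of Tan et al. (2023, Theorem III.2), where it is used in a limit. Our contribution is to turn this identity into an explicit bound at every posterior (Lemma 2), which removes the need to study the limiting behavior of the posterior or of the queries. All steps, including the borrowed ones, are proved below.

## 2 BACKGROUND

We begin with the setting of Zhao et al. (2021a).

### 2.1 MOCU and Soft MOCU

Let the candidate pool $\mathcal X$, the label set $\mathcal Y$ and the parameter set $\Theta$ be finite. Averages over $\mathcal X$ are taken with respect to a fixed distribution $\mu$, which need not have full support. Let $\Delta\subset\mathbb R^{\mathcal Y}$ be the probability simplex and $\|\cdot\|$ the Euclidean norm. The model $\theta$ assigns to $x$ the label distribution $p_\theta(x)=(p(y|x,\theta))_{y\in\mathcal Y}\in\Delta$. For a distribution $\pi$ on $\Theta$, the *predictive distribution* is $p_\pi(x)=\mathbb E_{\pi}[p_\theta(x)]$.

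The optimal Bayesian classifier (OBC) predicts a most probable label under $p_\pi(x)$ (Dalton and Dougherty, 2013). Write $\max z$ for the largest coordinate of a vector $z$. The expected excess error of the OBC at $x$, and its average, the MOCU, are

$$
m(x;\pi)=\mathbb E_\pi[\max p_\theta(x)]-\max p_\pi(x)\ \ge 0,
\qquad
\mathcal M(\pi)=\sum_x\mu(x)\,m(x;\pi). \tag{1}
$$

Fix any $k>0$. Soft MOCU is defined by

$$
\mathcal M^s(\pi)=\sum_x\mu(x)\Big\{\mathbb E_\pi[\max p_\theta(x)]-f(p_\pi(x))\Big\},
\qquad
f(z)=\frac1k\log\sum_y e^{kz_y}. \tag{2}
$$

### 2.2 Soft-MOCU-based Active Learning

Let $\pi^{x,y}(\theta)\propto\pi(\theta)\,p(y|x,\theta)$ be the posterior after observing the label $y$ at $x$. The acquisition function is

$$
U^s(x;\pi)=\mathcal M^s(\pi)-\mathbb E_{y\sim p_\pi(x)}[\mathcal M^s(\pi^{x,y})], \tag{3}
$$

where labels of predictive probability zero are omitted. The first term of (2) is linear in $\pi$, and $\mathbb E_{y\sim p_\pi(x)}[\pi^{x,y}]=\pi$. That term therefore cancels in (3), leaving

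$$
U^s(x;\pi)=\mathbb E_{y\sim p_\pi(x)}[F(\pi^{x,y})]-F(\pi),
\qquad
F(\pi)=\sum_{x'}\mu(x')f(p_\pi(x')). \tag{4}
$$

The algorithm starts from a prior $\pi^0$. At iteration $n=0,1,\dots$, it queries a maximizer $x_n$ of $U^s(\,\cdot\,;\pi^n)$, receives a fresh label $y_n\sim p_{\theta_r}(x_n)$ from the true model $\theta_r$, and sets $\pi^{n+1}=(\pi^n)^{x_n,y_n}$. Candidates may be queried repeatedly. Ties may be broken by any rule based on past observations and independent randomization.

## 3 METHODS

In this section, we first identify the steps that the existing proofs require. We then bound the acquisition function from below and deduce the theorem.

### 3.1 Analysis of the Existing Proofs

The argument of Zhao et al. (2021a) has four steps.

1. By posterior consistency, the acquisition value of a candidate queried infinitely often tends to zero.
2. Eventually only such candidates are queried, so the largest acquisition value tends to zero.
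3. By a rank computation for the Hessian of $f$ and the equality case of Jensen's inequality, MOCU vanishes at any posterior where all acquisition values vanish.
4. This statement about exact zeros is applied to a limit, which implicitly uses continuity and compactness.

Tan et al. (2023) retain steps 1 and 2. The approach of Bect et al. (2019) avoids those two steps. It retains the counterparts of steps 3 and 4, using convergence of the posterior and continuity of both the uncertainty and the gain along the sequence. Below, one telescoping sum replaces steps 1 and 2, and one inequality replaces steps 3 and 4.

We also avoid the claim that $\mathcal M^s$ is strictly concave in $\pi$ (Zhao et al., 2021a, Lemma 1), which does not hold in general. Take one candidate, two labels and three models with $p(1|x,\theta)=\frac14,\frac12,\frac34$. Along the segment $\pi=(t,1-2t,t)$ the predictive distribution is constant, so $\mathcal M^s$ is affine there. We only need curvature in the predictive distribution.

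### 3.2 A Lower Bound on the Acquisition Function

Throughout, let $c=ke^{-k}/(2|\mathcal Y|)>0$. The first lemma is the standard convexity computation for log-sum-exp (Boyd and Vandenberghe, 2004, Section 3.1), with the constant kept.

**Lemma 1** *If $Z$ is a random vector in $\Delta$, then $\mathbb E f(Z)-f(\mathbb EZ)\ge c\,\mathbb E\|Z-\mathbb EZ\|^2$.*

**Proof.** Let $z\in\Delta$, and let $d$ be a direction with $\sum_y d_y=0$. Put $w_y=e^{kz_y}/\sum_j e^{kz_j}$ and $a=\sum_y w_yd_y$. Since $w_y\ge e^{-k}/|\mathcal Y|$,

$$
\frac{\partial^2}{\partial t^2}f(z+td)\Big|_{t=0}
=k\sum_y w_y(d_y-a)^2
\ge 2c\sum_y(d_y-a)^2
=2c\big(\|d\|^2+|\mathcal Y|a^2\big)
\ge 2c\|d\|^2 .
$$

Hence $f-c\|\cdot\|^2$ is convex on $\Delta$. The claim is Jensen's inequality for this function. □

**Lemma 2** *For every distribution $\pi$ and every $x\in\mathcal X$,*

$$
U^s(x;\pi)\ \ge\ c\,\mu(x)\,m(x;\pi)^4. \tag{5}
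$$

The idea is that if the plausible models disagree at $x$, then a label observed at $x$ must move the prediction at that same point.

**Proof.** Draw $\theta\sim\pi$, put $P=p_\theta(x)$, and draw a label $Y\sim P$. The predictive distributions at $x$ before and after observing $Y$ are $z=\mathbb EP$ and $Z=\mathbb E[P\,|\,Y]$.

For each $x'$, the random vector $p_{\pi^{x,Y}}(x')$ has mean $p_\pi(x')$. By Lemma 1, every $x'$ thus makes a nonnegative contribution to (4). Keeping only $x'=x$ gives

$$
U^s(x;\pi)\ge c\,\mu(x)\,\mathbb E\|Z-z\|^2. \tag{6}
$$

Let $e_Y$ be the coordinate unit vector of the label $Y$, so that $\mathbb E[e_Y\,|\,\theta]=P$. Since $\max P-\max z\le\|P-z\|$, we have $0\le m(x;\pi)\le\mathbb E\|P-z\|$. Therefore

$$
m(x;\pi)^2
\le\mathbb E\|P-z\|^2
=\mathbb E\langle P-z,P\rangle
=\mathbb E\langle P-z,e_Y\rangle
=\mathbb E\langle Z-z,e_Y\rangle
\le\big(\mathbb E\|Z-z\|^2\big)^{1/2}. \tag{7}
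$$

The three equalities use, in order, $\mathbb E[P-z]=0$, conditioning on $\theta$, and conditioning on $Y$. Both inequalities follow from Cauchy–Schwarz. Squaring (7) and substituting into (6) proves (5). □

### 3.3 Convergence Guarantee

**Theorem 1** (Zhao et al., 2021a) *Let $\mathcal X$ and $\Theta$ be finite, and let the true parameter $\theta_r\in\Theta$ satisfy $\pi^0(\theta_r)>0$. Then, for every $k>0$, active learning with the acquisition function (3) satisfies $\mathcal M(\pi^n)\to0$ almost surely.*

**Proof.** Let $\mathbb E_\theta$ denote expectation over a run of the algorithm with labels generated by $\theta$. Let $\mathbb E=\sum_\theta\pi^0(\theta)\mathbb E_\theta$, which corresponds to first drawing $\theta$ from the prior. Put $U_n=U^s(x_n;\pi^n)$, which is nonnegative by Lemma 2.

The query rule does not involve $\theta$, so its factors cancel in Bayes' rule. Under $\mathbb E$, given the past observations and $x_n$, the parameter therefore has law $\pi^n$ and the label $y_n$ has law $p_{\pi^n}(x_n)$. By (4),

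$$
\mathbb E\,U_n=\mathbb E F(\pi^{n+1})-\mathbb E F(\pi^n).
$$

On $\Delta$ we have $1\le e^{kz_y}\le e^k$, so $f$, and hence $F$, takes values in an interval of length one. Telescoping gives

$$
\pi^0(\theta_r)\;\mathbb E_{\theta_r}\sum_{n\ge0}U_n\ \le\ \mathbb E\sum_{n\ge0}U_n\ \le\ 1. \tag{8}
$$

Under the true model, the series $\sum_nU_n$ is thus almost surely finite, and so $U_n\to0$. Since $x_n$ maximizes the acquisition function, Lemma 2 gives, for every $x\in\mathcal X$,

$$
c\,\mu(x)\,m(x;\pi^n)^4\ \le\ U^s(x;\pi^n)\ \le\ U_n\ \longrightarrow\ 0. \tag{9}
$$

Hence each term of the finite sum $\mathcal M(\pi^n)=\sum_x\mu(x)\,m(x;\pi^n)$ tends to zero almost surely. □

We emphasize that the convergence holds under the fixed true model. The proof does not require the models to be identifiable or the label probabilities to be positive.

## 4 QUANTITATIVE RESULTS

The proof of the theorem is complete. We now record an explicit bound that it provides, and examine the exponent in Lemma 2 on an example.

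### 4.1 Number of Iterations with Large MOCU

**Corollary 1** *Under the assumptions of Theorem 1, for every $\varepsilon>0$,*

$$
\mathbb E_{\theta_r}\,\#\{n:\mathcal M(\pi^n)\ge\varepsilon\}
\ \le\ \frac{2e^k\,|\mathcal X|\,|\mathcal Y|}{k\,\pi^0(\theta_r)\,\varepsilon^4}.
$$

**Proof.** By Jensen's inequality and (9),

$$
\mathcal M(\pi^n)^4\le\sum_x\mu(x)\,m(x;\pi^n)^4\le|\mathcal X|\,U_n/c .
$$

Each iteration with $\mathcal M(\pi^n)\ge\varepsilon$ therefore contributes at least $c\,\varepsilon^4/|\mathcal X|$ to $\sum_nU_n$. The claim follows from (8). □

### 4.2 Sharpness of the Fourth Power

Take one candidate and two equally likely models, with label distributions $(\frac12+\varepsilon,\frac12-\varepsilon)$ and $(\frac12-\varepsilon,\frac12+\varepsilon)$. Then $m(x;\pi)=\varepsilon$. One observation moves the predictive distribution from $(\frac12,\frac12)$ to $(\frac12\pm2\varepsilon^2,\frac12\mp2\varepsilon^2)$, so

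$$
U^s(x;\pi)=\frac1k\log\cosh(2k\varepsilon^2)\le2k\varepsilon^4 .
$$

Letting $\varepsilon\to0$ shows that the exponent in (5) cannot be lowered with a positive constant depending only on $k$ and $|\mathcal Y|$.

## 5 CONCLUSIONS

We derived the convergence of Soft-MOCU-based active learning from a pointwise inequality and a telescoping sum. The argument uses only that $f$ is bounded and strongly convex on the simplex, so it applies to any other smoothing of the maximum with these two properties. The bound in Corollary 1 grows exponentially with $k$, and we do not claim that it is tight. Finding the correct dependence on $k$ could help in choosing this parameter.

## References

Julien Bect, François Bachoc, and David Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919, 2019. arXiv:1608.01118.

Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

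Lori A. Dalton and Edward R. Dougherty. Optimal classifiers with minimum expected error within a Bayesian framework—Part I: Discrete and Gaussian models. *Pattern Recognition*, 46(5):1301–1314, 2013.

Tor Lattimore and András György. Mirror descent and the information ratio. In *Conference on Learning Theory*, 2021. arXiv:2009.12228.

Tor Lattimore and Csaba Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *Conference on Learning Theory*, 2019. arXiv:1902.00470.

Nicholas Roy and Andrew McCallum. Toward optimal active learning through sampling estimation of error reduction. In *International Conference on Machine Learning*, pages 441–448, 2001.

Daniel Russo and Benjamin Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

Wei Tan, Lan Du, and Wray Buntine. Diversity enhanced active learning with strictly proper scoring rules. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2110.14171.

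Wei Tan, Lan Du, and Wray Buntine. Bayesian estimate of mean proper scores for diversity-enhanced active learning. arXiv:2312.10116, 2023.

Byung-Jun Yoon, Xiaoning Qian, and Edward R. Dougherty. Quantifying the objective cost of uncertainty in complex dynamical systems. *IEEE Transactions on Signal Processing*, 61(9):2256–2266, 2013.

Guang Zhao, Edward R. Dougherty, Byung-Jun Yoon, Francis J. Alexander, and Xiaoning Qian. Bayesian active learning by soft mean objective cost of uncertainty. In *International Conference on Artificial Intelligence and Statistics*, PMLR 130, pages 3970–3978, 2021a.

Guang Zhao, Edward R. Dougherty, Byung-Jun Yoon, Francis J. Alexander, and Xiaoning Qian. Uncertainty-aware active learning for optimal Bayesian classifier. In *International Conference on Learning Representations*, 2021b.
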